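# On the Number of Atoms Needed to Match the Moments of a Superposed Gamma Process

Claude

*Autonomous unpublished manuscript*

**Abstract** Truncating a completely random measure (CRM) alters its moments, and the moment-matching criterion measures by how much. We ask how many atoms are needed for the discrepancy to vanish. Let $M_n$ be the least number of atoms of a random measure sharing the first $n$ moment measures of a homogeneous CRM with finite moments. For even $n$, a quadrature version of the Ferguson and Klass algorithm attains $M_n$ within a factor 5. For the *superposed gamma process* with fixed mass parameter and parameter $\eta\ge1$, we show that $M_n$ has order $n\log^2(2+\eta/n)$. By contrast, Ferguson and Klass truncation needs at least order $\eta^{0.95}$ jumps to get the mean within 5%. We then determine $M_n$ up to a factor $1+o(1)$, for even $n$, in every regime of $n$ and $\eta$. The same formula holds as $n\to\infty$ for CRMs with bounded jumps whose intensity is bounded below on an interval. For the stable-beta process it reveals a phase transition at discount parameter $1/2$.

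**Keywords** Bayesian Nonparametrics · Completely random measures · Ferguson and Klass algorithm · Gauss quadrature · Moment-matching · Stable-beta process · Superposed gamma process

## 1 Introduction

Many priors in Bayesian Nonparametrics are built from completely random measures (CRMs) [6]. These typically have infinitely many atoms, so a simulation must replace them by finite objects. The Ferguson and Klass algorithm [5] does so by keeping the largest jumps. Arbel and Prünster [1] proposed to choose the number of jumps by comparing the moments of the output with those of the CRM. In [2] they considered the *superposed gamma process* [10, 14], which for integer $\eta$ is a sum of $\eta$ gamma processes. They observed that the number of jumps required by their error bound grows quickly with $\eta$, and that this bound coincides with the one for a beta process of concentration $\eta$.

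Keeping the largest jumps is optimal for approximating a given trajectory. The moment-matching criterion, however, only concerns the law. It is therefore natural to ask how many atoms it really requires, and whether it can be met with no error at all. We study the least number $M_n$ of atoms with which all joint moments of order at most $n$, over all sets, are reproduced exactly.

Error bounds for truncated series and for approximations with i.i.d. weights are developed in [4, 9, 13]. They concern particular constructions with a nonzero error. The exact representation of species sampling processes in [11] averages over an unbounded number of atoms. Moment measures of discrete random measures are characterized in [8], without a bound on the number of atoms. Two of our tools have precedents. Finite Lévy measures with prescribed moments, including Gauss rules, appear in [7, 12], and the classical moment problem is applied to counts with prescribed moments in [3]. To our knowledge, $M_n$ has not been determined in this literature.

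The answer is expressed through numbers $\Lambda_j$ computed from the first $2j$ cumulants. Our main result is that, for even $n$,

$$M_n\sim\max_{0\le j\le n/2}\,(n-2j+\Lambda_j).$$

This holds for the superposed gamma process with fixed mass parameter and $\eta\ge1$, as $n+\eta\to\infty$. It also holds, as $n\to\infty$, for a fixed CRM with bounded jumps whose intensity is bounded below on an interval. Sect. 2 gives the lower bound and an explicit sampler. The dependence on $\eta$ is obtained in Sect. 3.1, the formula is proved in Sect. 3.2, and Sect. 3.3 applies it to the stable-beta process.

## 2 Sampling with Exact Moments

### 2.1 Completely Random Measures

Let $P_0$ be a diffuse probability measure on a Polish space $\mathbb X$. We consider $\tilde\mu=\sum_{i\ge1}J_i\delta_{Z_i}$, where the $J_i$ form a Poisson process on $(0,\infty)$ with intensity $\nu$, and the $Z_i$ are i.i.d. from $P_0$, independently of the jumps. Write $\gamma(f)=\int f\,\mathrm d\gamma$, so that $\gamma(1)$ is the mass of $\gamma$. We assume that $\nu$ has infinite support and that the cumulants $\kappa_i=\nu(v^i)$, $i\ge1$, are finite.

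The superposed gamma process corresponds to

$$\nu(\mathrm dv)=a\,\frac{1-e^{-\eta v}}{e^v-1}\,\frac{\mathrm dv}{v},\qquad a>0,\ \eta\ge1. \tag{1}$$

For integer $\eta$ one has $\kappa_i=a(i-1)!\sum_{l\le\eta}l^{-i}$ [2]. By monotonicity in $\eta$, in general $\kappa_1=a\log\eta+O(1)$ and $\kappa_i\le a(i-1)!\,\zeta(i)$ for $i\ge2$.

A random measure $\tilde\mu'$ is *exact of order $n$* if

$$\mathbb E[\tilde\mu'(A_1)\cdots\tilde\mu'(A_r)]=\mathbb E[\tilde\mu(A_1)\cdots\tilde\mu(A_r)]$$

for all $r\le n$ and all Borel sets $A_1,\dots,A_r$. Let $M_n$ be the least $M$ for which some such $\tilde\mu'$ is almost surely a sum of at most $M$ point masses. No independence is required of its weights and locations. It is essential to consider all sets, since a single atom can reproduce the law of the total mass.

For a finite sequence $w$ of positive weights and positive integers $n_1,\dots,n_k$, put

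$$S_{n_1,\dots,n_k}(w)=\sum_{i_1,\dots,i_k\text{ distinct}}w_{i_1}^{n_1}\cdots w_{i_k}^{n_k}.$$

These sums are collected in a generating functional. Let $h(v)=\sum_{i=1}^nt_iv^i$, where $t_i$ is an indeterminate of weight $i$. *All identities involving $h$ are understood modulo monomials of weight larger than $n$.* An expression has *order* at least $j$ if all its monomials have weight at least $j$. For a signed measure $\mathsf Q$ on finite sequences, set

$$\Phi(\mathsf Q)=\int\prod_i\big(1+h(w_i)\big)\,\mathsf Q(\mathrm dw).$$

**Lemma 1** *One has $M_n\le M$ if and only if some law $\mathsf Q$ on sequences of length at most $M$ satisfies*

$$\mathsf Q(S_{n_1,\dots,n_k})=\kappa_{n_1}\cdots\kappa_{n_k}\quad\text{whenever } n_1+\dots+n_k\le n. \tag{2}$$

*Condition (2) is equivalent to $\Phi(\mathsf Q)=e^{\nu(h)}$.*

*Proof* Split $\mathbb X^r$ according to which coordinates coincide. The $r$-th power of a discrete measure with weights $w$ gives mass $S_{n_1,\dots,n_k}(w)$ to a piece with blocks of sizes $n_1,\dots,n_k$. For $\tilde\mu$ the expected mass is $\kappa_{n_1}\cdots\kappa_{n_k}$, by Campbell's formula. Hence (2) is necessary. If locations are drawn i.i.d. from $P_0$, the moment measure on that piece is its mass times a copy of $P_0^{\otimes k}$, so (2) is sufficient. The last claim follows by expanding the product in $\Phi$. $\square$

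### 2.2 Gauss Rules

Let $\gamma$ be a measure on $(0,\infty)$ with finite moments of all positive integer orders. Set $\Lambda_0(\gamma)=0$ and, for $j\ge1$,

$$\Lambda_j(\gamma)=\sup_{q(0)=1}\gamma(1-q^2)=\sup_{P(0)=0}\frac{\gamma(P)^2}{\gamma(P^2)}, \tag{3}$$

where $q$ and $P$ are polynomials of degree at most $j$. The second form follows by writing $q=1-tP$ and optimizing in $t$. We abbreviate $\Lambda_j(\nu)$ to $\Lambda_j$. Explicitly, $\Lambda_j=\mathbf k^\top H^{-1}\mathbf k$, with $\mathbf k=(\kappa_1,\dots,\kappa_j)$ and $H=(\kappa_{r+s})_{1\le r,s\le j}$.

Let $x_i$ and $u_i$ be the nodes and weights of the $j$-point Gauss rule for $v\gamma(\mathrm dv)$, and define $\gamma^{[j]}=\sum_iu_ix_i^{-1}\delta_{x_i}$. If $\gamma$ is carried by at most $j$ points, let $\gamma^{[j]}=\gamma$. The nodes lie in the convex hull of the support. The Gauss rule and Markov's remainder formula [15] give

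$$\gamma^{[j]}(v^i)\le\gamma(v^i)\ \text{ for all } i\ge1,\quad\text{with equality for } i\le2j. \tag{4}$$

Thus $\gamma(1-q^2)=\gamma^{[j]}(1-q^2)$ in (3). Taking $q$ to vanish at the nodes shows that $\gamma^{[j]}$ has mass $\Lambda_j(\gamma)$.

### 2.3 A Quadrature Version of the Ferguson and Klass Algorithm

Let $\xi$ be the $(M+1)$-th Poisson arrival time in the Ferguson and Klass algorithm. Given $\xi$, the first $M$ jumps, taken in random order, are i.i.d. from the normalized upper part of $\nu$ of mass $\xi$; see [9, Theorem 3.1]. We replace both $\nu$ and the gamma law of $\xi$ by quadrature rules. Write $(M)_l=M(M-1)\cdots(M-l+1)$.

**Lemma 2** *Let $k$ be odd, $\Lambda>0$ and $M=\lceil\Lambda+\sqrt{2k\Lambda}+k\rceil$. There is a random variable $\xi\ge\Lambda$ such that $(M)_l\,\mathbb E[\xi^{-l}]=1$ for $0\le l\le k$.*

*Proof* Put $b=M-k$. Let $y_i$ and $u_i$ be the nodes and weights of the $(k+1)/2$-point Gauss rule for $y^be^{-y}\mathrm dy$, and set $\mathbb P(\xi=y_i)=u_iy_i^k/M!$. The rule is exact up to degree $k$, so $\mathbb E[\xi^{-l}]=(M-l)!/M!$ for $0\le l\le k$.

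The nodes are the eigenvalues of the Laguerre tridiagonal matrix. It has diagonal entries $2i+b+1$ and off-diagonal entries $\sqrt{i(i+b)}$, with $i\le(k-1)/2$. By Gershgorin's theorem and the concavity of $x\mapsto\sqrt{x(x+b)}$, each node is at least

$$\min_i\Big(\sqrt{i+\tfrac12+b}-\sqrt{i+\tfrac12}\Big)^2=\Big(\sqrt{M-k/2}-\sqrt{k/2}\Big)^2\ge\Lambda.\qquad\square$$

---

**Algorithm 1** Exact sampler of order $n=2m$

1: compute $\nu^{[m]}$ and its mass $\Lambda_m$
2: sample $\xi$ as in Lemma 2, with $k=n+1$ and $\Lambda=\Lambda_m$
3: sample $W_1,\dots,W_M$ i.i.d. from $\big(\nu^{[m]}+(\xi-\Lambda_m)\delta_0\big)/\xi$
4: sample $Z_1,\dots,Z_M$ i.i.d. from $P_0$ and return $\sum_{i=1}^MW_i\delta_{Z_i}$

---

**Proposition 1** *For every $n\ge1$,*

$$M_n\ge B_n:=\max_{0\le j\le n/2}(n-2j+\Lambda_j).$$

*If $n=2m$, Algorithm 1 is exact of order $n$, and therefore*

$$M_n\le\Big\lceil\Lambda_m+\sqrt{2(n+1)\Lambda_m}+n+1\Big\rceil\le5B_n.$$

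*Proof* Let $\mathsf Q$ satisfy (2) with at most $M$ weights. The sum $S_{1,\dots,1}$ with $n$ indices has positive mean, so $M\ge n$. Put $k=n-2j$ and $f=1-q^2$, with $q$ as in (3). Since $f\le1$,

$$\sum_{i_1,\dots,i_{k+1}\text{ distinct}}w_{i_1}\cdots w_{i_k}f(w_{i_{k+1}})\le(M-k)\sum_{i_1,\dots,i_k\text{ distinct}}w_{i_1}\cdots w_{i_k}.$$

As $f(0)=0$ and $\deg f\le2j$, condition (2) gives $\kappa_1^k\nu(f)\le(M-k)\kappa_1^k$. Hence $M\ge k+\Lambda_j$.

By (4), the generating functional of Algorithm 1 is

$$\mathbb E\big[(1+\nu(h)/\xi)^M\big]=\sum_{l\le n}(M)_l\,\mathbb E[\xi^{-l}]\,\frac{\nu(h)^l}{l!}=e^{\nu(h)}.$$

The last inequality of the statement follows from $B_n\ge\max(n,\Lambda_m)$ and $n\ge2$. $\square$

## 3 Number of Atoms for the Superposed Gamma Process

### 3.1 Dependence on $\eta$

In this subsection $\nu$ is given by (1), and constants depend only on $a$. Let $K_j$ be the top left entry of the inverse of the matrix $\big((r+s-1)!\,\zeta(r+s)\big)_{1\le r,s\le j}$. For instance, $K_1=6/\pi^2$ and $K_2\approx1.325$.

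**Lemma 3** *One has $j/2\le K_j\le j$, and $K_j\sim j$ as $j\to\infty$. Moreover,*

$$\sqrt{\Lambda_j}=\sqrt{aK_j}\,\log(\eta/j)+O(\sqrt j)\quad\text{if }\eta\ge4j,$$

$$\Lambda_j=O\big(\eta\log(2+j/\eta)\big)\quad\text{if }\eta\le4j.$$

*Proof* Put $\omega(v)=v/(e^v-1)$ and $\omega_\eta=(1-e^{-\eta v})\omega$. Then $e^{-v}\le\omega\le(1+v)e^{-v}$ and $\omega\le1$. With $Q$ ranging over polynomials of degree less than $j$,

$$K_j=\sup_Q\frac{Q(0)^2}{\int Q^2\omega},\qquad\Lambda_j=a\sup_Q\frac{(\int Q\,\omega_\eta/v)^2}{\int Q^2\omega_\eta}.$$

The Laguerre polynomials satisfy $|L_i(v)|\le e^{v/2}$ on $[0,\infty)$ and $L_i'=-\sum_{r<i}L_r$ [15]. Writing $\|Q\|^2=\int Q^2e^{-v}$, we deduce

$$|Q(v)|\le j^{1/2}e^{v/2}\|Q\|,\qquad|Q'(v)|\le j^{3/2}e^{v/2}\|Q\|. \tag{5}$$

In particular $K_j\le j$. For a lower bound, fix an integer $1\le r\le j$ and take $Q=\sum_{i<j}c_iL_i$ with $c_i=\min(1,(j-i)/r)$. The three-term recurrence gives

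$$\int vQ^2e^{-v}=\sum_{i<j}(i+1)(c_i-c_{i+1})^2\le j/r.$$

Hence $K_j\ge(j-r+1)^2/(j+j/r)$. The choices $r=1$ and $r=\lceil\sqrt j\rceil$ prove the claims on $K_j$.

Let $\eta\ge4j$ and normalize $\int Q^2\omega=1$. By (5), $\int Q^2\omega_\eta$ lies in $[1-2j/\eta,1]$, and

$$\int_0^{1/j}Q\,\frac{\omega_\eta}{v}=Q(0)\log(\eta/j)+O(\sqrt j).$$

The integral over $[1/j,\infty)$ is at most $\sqrt j$ in absolute value, by the Cauchy–Schwarz inequality. Taking the supremum over $Q$ gives the first estimate.

Let $\eta\le4j$. By concavity, $\omega_\eta\ge\frac{\eta}{4j}e^{-v}(1-e^{-4jv})$, so (5) yields $\int Q^2\omega_\eta\ge\frac{3\eta}{16j}\|Q\|^2$. The optimal $P=1-q=vQ$ in (3) satisfies $\nu(P^2)=\Lambda_j$. Therefore $|Q|=O(j\sqrt{\Lambda_j/\eta})$ on $[0,1]$. Now use $2P-P^2\le\min(2|P|,1)$ and $\nu(\mathrm dv)\le a\min(\eta/v,1/v^2)\,\mathrm dv$, and split the integral at $1/j$. This gives

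$$\Lambda_j=\nu(2P-P^2)\le O\big(\sqrt{\eta\Lambda_j}\big)+O\big(\eta\log(2+j/\eta)\big),$$

which implies the second estimate. $\square$

**Proposition 2** *For the superposed gamma process with fixed $a$ and $\eta\ge1$:*

*(i) $M_n\asymp n\log^2(2+\eta/n)$, uniformly in $n\ge2$ and $\eta$.*

*(ii) If $n=2m$ and $\eta/n\to\infty$, then $M_n\sim aK_m\log^2(\eta/n)$, and Algorithm 1 attains this equivalent.*

*(iii) As $n\to\infty$, one has $M_n\sim n$ if and only if $\eta/n\to0$.*

*Proof* Parts (i) and (ii), and sufficiency in (iii), follow from Proposition 1, Lemma 3 and the monotonicity of $M_n$ in $n$. For necessity, choose $t$ so large that $\Lambda_j\ge3j$ whenever $\eta\ge tj$. Then $M_n\ge B_n\ge n+\min(\lfloor n/2\rfloor,\lfloor\eta/t\rfloor)$. $\square$

*Remark* The $M$ largest jumps sum to at most $1+\sum_iJ_i\mathbb 1\{J_i>1/M\}$, whose mean is at most $1+a\log(1+M)$. Since $\kappa_1\ge a\log\eta$, Ferguson and Klass truncation needs $1+M\ge e^{-1/a}\eta^{1-\epsilon}$ to retain a fraction $1-\epsilon$ of the mean. Take $a=1$, $\eta=10^6$ and the four moments used in [1]. Then $\Lambda_2\approx252.1$, so $253\le M_4\le308$. Truncation needs more than $300{,}000$ jumps to get the first moment within 5%. The gain concerns moments only, as Algorithm 1 does not approximate trajectories.

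*Remark* The beta process with concentration $\eta$ has $\kappa_1=a$ and $\kappa_2=a/(\eta+1)$, so it requires $M_2\ge\Lambda_1=a(\eta+1)$. The superposed gamma process has $M_2\sim6a\pi^{-2}\log^2\eta$. The two processes share the truncation bound of [2], but their moment-matching costs are of very different orders.

### 3.2 Sharpness of the Lower Bound

When $\eta$ and $n$ are comparable, the two bounds of Proposition 1 differ by a constant factor. The lower one turns out to be sharp.

**Theorem 1** *Let $n=2m\ge2$. Then $M_n/B_n\to1$ in each of the following cases.*

*(A) $\nu$ is given by (1), with $a$ fixed, $\eta\ge1$ and $n+\eta\to\infty$.*

*(B) $\nu$ is fixed, has bounded support and dominates a positive multiple of Lebesgue measure on some interval, and $n\to\infty$.*

We will split the intensity into a part of mass $o(n)$, sampled as a Poisson process, and a part with small moments. The more points the first part produces, the coarser the Gauss rule used for the second. The resulting error is smaller than any exponential in $n$, and can be removed by reweighting.

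*Proof* We pass to subsequences. Proposition 1 suffices if $\Lambda_m/n$ tends to $0$ or $\infty$, so assume $\Lambda_m\asymp n$. In case (A), Lemma 3 then forces $\eta\asymp n\to\infty$. In case (B), rescale so that $\nu$ is carried by $(0,1]$.

Fix $\varepsilon\in(0,1/2)$ and take $n$ large. Constants $C$ may depend on $\varepsilon$, but not on $n$ or on any index. Constants implied by $O(\cdot)$ do not depend on $\varepsilon$. Put $s=1$ in case (A) and $s=0$ in case (B), so that $\kappa_i\le C(i!)^s$ for $i\ge2$.

*Step 1: a biorthogonal system.* There are a fixed finite measure $\nu_0\le\nu$, polynomials $e_j=\sum_{i=1}^je_{ji}v^i$ of degree $j$, and functions $g_j$ such that

$$\nu_0(e_ig_j)=\mathbb 1\{i=j\},\qquad\|g_j\|_\infty\le C^j,\qquad\sum_i|e_{ji}|(i!)^s\le C^j. \tag{6}$$

In case (A), work on $[1,\infty)$ and take

$$\nu_0=ae^{-v}\,\mathrm dv/v,\qquad e_j=vL_{j-1}(2v-2),\qquad g_j=2a^{-1}e^{2-v}L_{j-1}(2v-2).$$

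Here $|g_j|\le2e/a$, and the expansion $L_j(x)=\sum_r\binom jr(-x)^r/r!$ bounds the sum in (6) by $j5^{j-1}$. In case (B), take $\nu_0=b\,\mathrm dv/v$ on a suitable compact interval, with $b>0$ small. Set $e_j=vP_{j-1}$ and $g_j=P_{j-1}/b$, where the $P_j$ are the orthonormal Legendre polynomials of that interval.

Every polynomial $f$ with $f(0)=0$ and $\deg f\le n$ can then be written

$$f=\sum_{j=1}^n\nu_0(fg_j)\,e_j. \tag{7}$$

*Step 2: splitting the intensity.* Let $\nu'=\nu-\varepsilon\nu_0$ and $\mu=(\nu')^{[m]}$. Since $\nu'\ge(1-\varepsilon)\nu$, the second form of (3) and the Cauchy–Schwarz inequality give

$$\Lambda_j(\nu')\le(1-\varepsilon)^{-1}\Big(\sqrt{\Lambda_j}+\sqrt{\nu_0(1)}\Big)^2. \tag{8}$$

In particular $\mu(1)=O(n)$. We claim that there is a polynomial $p$ of degree $D$, with $p(0)=1$ and $p^2\le1$ at the nodes of $\mu$, such that

$$D+\Lambda_D=o(n),\qquad\mu(vp^2)=o(\kappa_1),\qquad\mu(v^2p^2)=o(1). \tag{9}$$

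In case (B), take $p=(1-v)^D$ with $D\to\infty$ slowly. Then $\mu(v^2p^2)\le\mu(vp^2)\le\nu(vp^2)\to0$.

In case (A), we first bound the largest node $x^*$ of $\mu$. Let $f=v\prod(v-x_i)^2$, the product running over the other nodes. Then $x^*=\nu'(vf)/\nu'(f)$. Jensen's inequality, (6), (7) and $\kappa_{n+i}\le C(2n)^ni!$ for $i\le n$ give

$$(x^*)^n\le\frac{\nu'(v^nf)}{\nu'(f)}\le C^n(2n)^n\,\frac{\nu_0(f)}{\nu'(f)}\le(Cn)^n.$$

So all nodes lie in $[0,X]$ with $X=Cn$. Put $x=\sqrt{\log n}/n$ and $D=\lceil n(\log n)^{-1/8}\rceil$. With $T_D$ the Chebyshev polynomial, let

$$p(v)=T_D\Big(\frac{X+x-2v}{X-x}\Big)\Big/\,T_D\Big(\frac{X+x}{X-x}\Big).$$

Then $|p|\le1$ on $[0,X]$. On $[x,X]$ we have $|p|\le(1+2D^2x/X)^{-1}=o(1)$. Hence $\mu(v^ip^2)\le x^i\mu(1)+o(\kappa_i)$ for $i=1,2$. Since $\kappa_1\asymp\log n$, and $\Lambda_D=o(n)$ by Lemma 3, this proves (9).

Now define

$$\alpha=\varepsilon\nu_0+(1-p^2)\mu,\qquad\beta=p^2\mu.$$

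These are positive measures, and $\alpha(h)+\beta(h)=\nu(h)$. By (3), (8) and (9), the mass $A=\alpha(1)$ satisfies $A\le\nu_0(1)+\Lambda_D(\nu')=o(n)$. Also $\beta(1-q^2)\le\mu(1-p^2q^2)$, so (8) gives

$$\Lambda_j(\beta)\le\Lambda_{j+D}(\mu)=\Lambda_{\min(j+D,m)}(\nu')\le\Lambda_{\min(j+D,m)}+O(\varepsilon n). \tag{10}$$

*Step 3: a domination estimate.* Let $\mathsf U=\sum_{N=0}^n\alpha^{\otimes N}/N!$. Say that an expression has *size at most $K$* if it equals $\Phi(\mathsf R)$ for a signed measure with $|\mathsf R|\le K\mathsf U$. We show that there is $\tau=o(1)$ such that, for $\gamma\in\{\beta,\beta^{[1]},\dots,\beta^{[m]}\}$ and $k+l\le n$,

$$\frac{\alpha(h)^k\gamma(h)^l}{k!\,l!}\quad\text{has size at most }C^n\tau^l. \tag{11}$$

Put $\theta=\gamma(v)/\alpha(v)$, which is $o(1)$ by (9). For $2\le i\le n$, (4), (9) and the Cauchy–Schwarz inequality give

$$\gamma(v^i)\le\beta(v^i)\le\beta(v^2)^{1/2}\kappa_{2i-2}^{1/2}\le o(1)\,C^i(i!)^s.$$

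Moreover $\alpha(v^i)\le\kappa_i$, and $\gamma-\theta\alpha$ has zero first moment. Thus (6) yields $|(\gamma-\theta\alpha)(e_j)|\le o(1)\,C^j$, uniformly in $j$ and $\gamma$. By (7),

$$\gamma(h)=\theta\alpha(h)+\sum_{j=1}^n(\gamma-\theta\alpha)(e_j)\,\nu_0(g_jh).$$

The expression $\nu_0(g_jh)$ has order at least $j$, because $\nu_0(g_jv^i)=0$ for $1\le i<j$. As $\alpha\ge\varepsilon\nu_0$, we obtain

$$\gamma(h)=\sum_{j=1}^n\alpha(f_jh),$$

where $\|f_j\|_\infty\le\tau C^j$ with $\tau=o(1)$, and the $j$-th term has order at least $j$.

Next, let $\varphi_1,\dots,\varphi_r$ be bounded functions, with $r\le n$. Write $\alpha(\varphi_ih)=\alpha(\varphi_i(1+h))-\alpha(\varphi_i)$ and expand the product. The part of $\frac1{r!}\prod_i\alpha(\varphi_ih)$ with $N$ points is represented by a signed measure dominated by

$$\prod_i\|\varphi_i\|_\infty\,\frac{A^{r-N}}{(r-N)!}\,\frac{\alpha^{\otimes N}}{N!}.$$

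So $\frac1{r!}\prod_i\alpha(\varphi_ih)$ has size at most $e^A\prod_i\|\varphi_i\|_\infty$. In the expansion of $\gamma(h)^l$, only tuples with $j_1+\dots+j_l\le n$ survive, and there are at most $2^n$ of them. Since $\binom{k+l}{l}\le2^n$ and $A=o(n)$, (11) follows.

*Step 4: an almost exact law.* Choose an odd integer $k_0\sim\varepsilon n$. For $0\le N\le n+k_0$, put

$$j_N=\min\Big(m,\ \Big\lfloor\frac{n-N+k_0}2\Big\rfloor+1\Big),\qquad\beta_N=\beta^{[j_N]}.$$

Apply Lemma 2 with $k=k_0$ and $\Lambda=\beta_N(1)+k_0$, obtaining an integer $M'_N$ and a variable $\xi_N$. Let $\Xi_N$ consist of the nonzero values among $M'_N$ conditionally i.i.d. draws from $\big(\beta_N+(\xi_N-\beta_N(1))\delta_0\big)/\xi_N$. Its generating functional is

$$\sum_l\rho_{N,l}\,\frac{\beta_N(h)^l}{l!},\qquad\rho_{N,l}=(M'_N)_l\,\mathbb E[\xi_N^{-l}].$$

Here $\rho_{N,l}=1$ for $l\le k_0$. Since $\xi_N\ge\beta_N(1)+k_0$ and $M'_N=O(n)$, we have $\rho_{N,l}\le C^n$ for $l\le n$, and $\Xi_N$ is empty with probability at least $C^{-n}$.

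Draw $N$ from the Poisson law with mean $A$. If $N\le n+k_0$, return $N$ i.i.d. points from $\alpha/A$, followed by an independent $\Xi_N$. Otherwise discard the outcome. This defines a sub-probability measure $\mathsf P$. The outcomes with $\Xi_N$ empty show that

$$\mathsf P\ge C^{-n}\mathsf U. \tag{12}$$

To count the points, let $j'=\min(j_N+D,m)$. Then $N\le n-2j'+k_0+2D+2$, while (10) gives $M'_N\le\Lambda_{j'}+O(\sqrt\varepsilon\,n)$. Hence $\mathsf P$ is carried by sequences of length at most $B_n+O(\sqrt\varepsilon\,n)$.

*Step 5: removing the error.* Put $\pi_i=e^{-A}A^i/i!$. For $N>n+k_0$, set $\rho_{N,l}=0$ and $\beta_N=\beta$. Expanding $(A+\alpha(h))^N$ with $N=k+i$ gives

$$e^{\nu(h)}-\Phi(\mathsf P)=\sum_{k+l\le n}\ \sum_{i\ge0}\pi_i\,\frac{\alpha(h)^k}{k!\,l!}\Big(\beta(h)^l-\rho_{k+i,l}\,\beta_{k+i}(h)^l\Big).$$

The terms with $i\le k_0$ and $l\le k_0$ vanish. Indeed, for these terms $\rho_{k+i,l}=1$ and $2j_{k+i}\ge n-k$. By (4), $\beta(h)-\beta_{k+i}(h)$ then has order larger than $n-k$, whereas $\alpha(h)^k$ has order at least $k$.

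By (11), the sum of the remaining terms has size at most

$$C^n\Big(\sum_{i>k_0}\pi_i+\tau^{k_0}\Big)\le C^n\Big((eA/k_0)^{k_0}+\tau^{k_0}\Big).$$

Since $A/k_0\to0$, $\tau\to0$ and $k_0\sim\varepsilon n$, this decays faster than any exponential in $n$. By (12), the difference therefore equals $\Phi(\mathsf R)$ for some $\mathsf R$ with $|\mathsf R|\le\mathsf P$.

The measure $\mathsf P+\mathsf R$ is nonnegative and has generating functional $e^{\nu(h)}$. In particular it has mass one. Lemma 1 gives $M_n\le B_n+O(\sqrt\varepsilon\,n)$. As $B_n\ge n$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$

*Remark* The maximum defining $B_n$ cannot be restricted to its endpoints. For the superposed gamma process with $\eta\to\infty$ and $n/\eta$ a large constant, Lemma 3 gives $\Lambda_m<n$. Yet $B_n-n$ is of order $\eta$, by the proof of Proposition 2(iii).

### 3.3 The Stable-Beta Process

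The stable-beta process [16], one of the two examples of [1], has intensity

$$\nu(\mathrm dv)=a\,\frac{\Gamma(c+1)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,v^{-1-\sigma}(1-v)^{c+\sigma-1}\,\mathrm dv,\qquad0<v<1.$$

For this process the formula of Theorem 1 can be evaluated in closed form.

**Proposition 3** *Fix $a>0$, $0<\sigma<1$ and $c>-\sigma$. As $n\to\infty$,*

$$M_n\sim\max\big(n,\ \lambda n^{2\sigma}\big),\qquad\text{where}\quad\lambda=\frac{a\,\Gamma(c+1)\Gamma(1-\sigma)}{4^\sigma\sigma\,\Gamma(c+\sigma)}.$$

*Proof* Let $p_i$ be the orthonormal polynomials of $v^2\nu(\mathrm dv)$. They are multiples of the Jacobi polynomials $P_i^{(1-\sigma,\,c+\sigma-1)}(1-2v)$. By (3), $\Lambda_j=\sum_{i<j}\nu(vp_i)^2$. Rodrigues' formula and $i$ integrations by parts give

$$\int_0^1v^{-\sigma}(1-v)^{c+\sigma-1}P_i^{(1-\sigma,\,c+\sigma-1)}(1-2v)\,\mathrm dv=\frac{\Gamma(1-\sigma)\Gamma(i+c+\sigma)}{\Gamma(i+c+1)}.$$

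With the norms of the Jacobi polynomials [15], this yields

$$\nu(vp_i)^2=4^\sigma\sigma\lambda\,(2i+c+1)\,\frac{i!\,\Gamma(i+c+\sigma)}{\Gamma(i+2-\sigma)\Gamma(i+c+1)}\sim2\cdot4^\sigma\sigma\lambda\,i^{2\sigma-1}.$$

Hence $\Lambda_j\sim\lambda(2j)^{2\sigma}$, and so $B_n\sim\max(n,\lambda n^{2\sigma})$. Theorem 1(B) gives the result for even $n$, and monotonicity extends it to odd $n$. $\square$

Thus exact matching costs asymptotically one atom per moment when $\sigma<1/2$, and a superlinear number of atoms when $\sigma>1/2$. At $\sigma=1/2$ there is a second threshold, in the mass parameter: $M_n\sim n$ holds exactly when $a\le\Gamma(c+1/2)/(\sqrt\pi\,\Gamma(c+1))$.
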